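\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{Rational Sequence Preconditioning Predicts\\ Every Analytic Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast rates for predicting a partially observed nonlinear dynamical system have so far relied on stability, spectral structure, or generic observability. We show that analyticity alone is enough. A single deterministic, parameter-free, polynomial-time forecaster has \emph{bounded total loss} on every bounded orbit of every real-analytic system, chaotic or not, seen through any analytic scalar observation. For hidden dimension $d$, its error exceeds $\eps$ in only $\mathcal{O}(\log^{2(d+1)(d+3)}(1/\eps))$ rounds over all time. It tolerates adversarial noise, and it has polylogarithmic loss on every analytic system with inputs once the inputs are slightly randomized.

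The proof has two ingredients: 1) every analytic system has a \emph{rational} preconditioner of polylogarithmic degree, even when no smooth autoregressive model exists, and 2) a second-order method learns such a preconditioner at a cost polylogarithmic in its coefficients. Lower bounds show that the exponent must be at least $d$, that analyticity cannot be weakened to smoothness, that the inputs cannot be fully adversarial, and that the constants must depend on the individual system.
\end{abstract}

\section{Introduction}

Two things make it hard to predict a sequence produced by a hidden nonlinear state. The dynamics may amplify small uncertainties, and the observations may fail to determine the state. The standard model is
\begin{equation}\label{eq:sys}
h_{t+1}=F(h_t),\qquad y_t=G(h_t),
\end{equation}
where the forecaster sees $y_1,\dots,y_{t-1}$, predicts $\hat y_t$, and knows neither $F$ nor $G$.

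For linear systems, Marsden and Hazan \cite{usp,second} proved that a short autoregressive model with very large coefficients exists, and that a second-order learner pays only logarithmically for those coefficients. They ask whether this approach extends to nonlinear dynamics. The closest nonlinear guarantee, due to Dogariu, Brahmbhatt and Hazan \cite{dogariu}, requires $F$ to be $1$-Lipschitz, which excludes chaos. It also depends on a condition number $Q_\star$ of a linear observer, which has to be finite.

We give such an extension for all real-analytic systems. The class includes the sampled Lorenz flow, the H\'enon map, and recurrent networks with $\tanh$ or sigmoid units. We assume no stability, invertibility, mixing, observability or genericity. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{0.31\linewidth}|c|c|p{0.24\linewidth}|}
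\hline
\textbf{Systems} & \textbf{Inputs} & \textbf{Squared loss} & \textbf{Method}\\ \hline
Linear, spectrum avoids a wedge & adversarial & $\log^2T$ & Marsden \& Hazan \cite{second}\\ \hline
$1$-Lipschitz, $Q_\star<\infty$ & none & $\mathrm{polylog}(Q_\star T)$ & Dogariu et al.\ \cite{dogariu}\\ \hline
Generic diffeomorphisms, $d>2$ & none & $T^{1-2/d}$ & Delay embedding and nearest neighbors \cite{takens,farmer}\\ \hline
\textbf{All analytic systems} & none & $\mathcal{O}(1)$ & \textbf{Theorem~\ref{thm:main}}\\ \hline
\textbf{All analytic systems} & smoothed & $\mathrm{polylog}(T)$ & \textbf{Theorem~\ref{thm:inputs}}\\ \hline
\end{tabular}
\caption{\label{tab}Cumulative loss for noiseless, partially observed systems. Constants that depend on the system are omitted.}
\end{table}

Throughout, the state space $\M$ is a $d$-dimensional embedded real-analytic submanifold of a Euclidean space, such as $\R^d$ or the torus $\T^d=\R^d/\mathbb{Z}^d$. The maps $F:\M\to\M$ and $G:\M\to\R$ are real analytic. The states stay in a compact set $K\subseteq\M$, and the outputs are scaled so that $|y_t|\le1$. Vector outputs can be predicted one coordinate at a time. We write
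\[
E_T(\eps)=\#\{t\le T:|\hat y_t-y_t|>\eps\},\qquad L(\eps)=\log(e+1/\eps).
\]

\subsection{Our Results}

All three guarantees below hold for the same forecaster, Algorithm~\ref{alg:full}. It is not told the dimension, the horizon, the noise level or a memory length.

\paragraph{Bounded Total Loss for Every Analytic System:} Theorem~\ref{thm:main} shows that data from \eqref{eq:sys} satisfy
\[
E_\infty(\eps)\le C\,L(\eps)^{2(d+1)(d+3)}\quad\text{for all }\eps>0,
\]
with $C$ depending only on $(F,G,K)$. The $k$-th largest error ever made is therefore stretched-exponentially small in $k$, and the total loss is finite.

\paragraph{Robustness to Adversarial Noise:} If the process and observation noise have size at most $\nu$, the squared loss is at most $C+C\nu^2T$. This is the best possible order, since independent observation noise costs $\nu^2T$ even when the system is known. For an arbitrary noise sequence, the loss is bounded by a constant plus the noise energy, up to constant and logarithmic factors.

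\paragraph{Extension to Systems with Inputs:} For analytic systems $h_{t+1}=F(h_t,u_t)$, $y_t=G(h_t,u_t)$, Theorem~\ref{thm:inputs} gives expected loss $\mathrm{polylog}(T/\sigma)$ whenever each input has conditional density at most $1/\sigma$. Perturbing adversarial inputs at random by $1/\mathrm{poly}(T)$ is enough.

\subsection{Tightness and the Role of Analyticity}

Theorem~\ref{thm:lower} in Appendix~\ref{app:lower} gives four limits that hold for all forecasters.
\begin{enumerate}
\item Some analytic system forces $E_\infty(\eps)=\Omega(\log^d(1/\eps))$. Unlike the linear bound of \cite{second}, ours cannot be made dimension-free.
\item If $G$ is only $C^\infty$, the loss can be linear in $T$, already for $d=1$.
\item With $m\ge2$ unperturbed inputs, a fixed analytic system can force loss $\Omega(T^{1-1/m})$.
\item Over a family of $d$-dimensional systems with uniformly bounded analytic norms, $d\ge7$, the worst-case loss can be $T^{1-1/(d-5)-o(1)}$. So $C$ cannot be bounded in terms of such norms, although it is finite for each member.
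\end{enumerate}
Without a limit on running time the exponent $d+1$ is achievable (Proposition~\ref{prop:ineff}). We do not close the gap between this and our efficient exponent $\mathcal{O}(d^2)$.

\subsection{Related Work}

The plan of our proof comes from \cite{second}: exhibit a low-complexity certificate with huge coefficients, then compete with it by a second-order method. Both the certificate and the learner are different here. Linear predictors for nonlinear systems are analyzed in \cite{dogariu,koltai}. The papers \cite{liuxiu,parktu} study how much memory prediction requires, rather than the cost of learning the predictor.

\paragraph{Delay Embeddings.} For generic dynamics and observations, $2d+1$ consecutive outputs embed the state space \cite{takens,aeyels,syc}. There are versions for forced systems \cite{stark} and almost-sure versions \cite{bgs}. Local and rational predictors on delay vectors go back to \cite{farmer,casdagli}. If an analytic system without inputs has a delay map that is an embedding, then the next output is an analytic function of the delays, and standard kernel regression already gives fast rates. Our concern is to remove that hypothesis. Section~\ref{sec:rational} shows that it fails, for every window length, in very simple systems.

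\paragraph{Algebraic Observability.} The use of Noetherianity to bound an observation time is due to Sontag \cite{sontag79}; see \cite{novikov} for the lengths of the resulting chains of ideals. That generic inputs separate all separable states is due to Sontag and Sussmann \cite{sontag79,sussmann}. The dimension count in Theorem~\ref{thm:inputs} adapts the one in \cite{sontag02}. These results concern a known system or a known parametric family.

\paragraph{Second-Order and Smoothed Online Learning.} Our update is a space-dilation method in the sense of Shor \cite{shor}, with a log-determinant analysis like that of the Online Newton Step \cite{ons}. Learning halfspaces by the ellipsoid method is due to Maass and Tur\'an \cite{maass}. Predicting at a sign change is borrowed from defensive forecasting \cite{vovk}, and bounding effective dimension by polynomial approximation appears in \cite{belkin}. Block and Simchowitz \cite{block22} obtained $\log(T/\sigma)$ mistake bounds for smoothed linear classification by cutting planes. For smoothed piecewise affine systems with observed state, \cite{block23} gives polynomial regret using an optimization oracle. Our Lemma~\ref{lem:sep} combines quantifier elimination with Newman's approximation of the sign function \cite{newman}, used as in \cite{brs,kos}.

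\section{Theoretical Results Overview}

We begin with the identity that replaces the linear preconditioning identity. We then describe how it produces a certificate and how the certificate is learned.

\subsection{Overview of the Finite-Memory Identity}

Call a function \emph{analytic on a cube} if it is real analytic on a neighborhood of the cube. We use two classical facts.

\begin{fact}[Frisch \cite{frisch}]\label{fact:noeth}
The ring of analytic functions on $[-1,1]^r$ is Noetherian. Hence so is the ring of analytic functions on a finite disjoint union of cubes.
\end{fact}

\begin{fact}[Bernstein; see \cite{trefethen}]\label{fact:cheb}
Let $f$ be holomorphic and bounded by $1$ on a complex neighborhood of $[-1,1]^r$. Its Chebyshev series, truncated at degree $D$ in each variable, is within $Ce^{-cD}$ of $f$ in $C^k([-1,1]^r)$. The constants $C,c>0$ depend only on $k$ and the neighborhood.
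\end{fact}

Fact~\ref{fact:cheb} follows from Cauchy's estimate on a product of ellipses, so it also holds for functions with values in a Hilbert space.

By compactness there are a finite disjoint union $X$ of copies of $[-1,1]^d$ and an analytic map $\chi:X\to\M$ with $K\subseteq\chi(X)$. Put $\Psi_j=G\circ F^j\circ\chi$. The first $n$ of the functions $\Psi_j(x)-\Psi_j(x')$ generate an ideal of analytic functions on $X\times X$, and these ideals increase with $n$. By Fact~\ref{fact:noeth} they stabilize. So there are $n\ge1$ and analytic $f_0,\dots,f_{n-1}$ with
\begin{equation}\label{eq:identity}
\Psi_n(x)-\Psi_n(x')=\sum_{j=0}^{n-1}f_j(x,x')\,\bigl(\Psi_j(x)-\Psi_j(x')\bigr)\qquad\text{for all }x,x'\in X.
\end{equation}
We write $\Psi=(\Psi_0,\dots,\Psi_{n-1})$ for the delay map. By \eqref{eq:identity}, the next output is a Lipschitz function of the previous $n$. Learning it as a general Lipschitz function would cost $\mathrm{poly}(1/\eps)$ errors.

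\subsection{Contribution One: Rational Preconditioners}\label{sec:rational}

One might hope that this function is analytic, but it need not even be differentiable. On $\T^2$, with $\omega$ irrational, take
\[
F(a,b)=(2a,\,b+\omega),\qquad G(a,b)=\sin(2\pi a)\,g(b),\qquad g(b)=\tfrac13e^{\cos2\pi b}.
\]
Suppose $G\circ F^n=\Phi(G,\dots,G\circ F^{n-1})$ with $\Phi$ differentiable at $0$. Differentiating in $a$ at $a=0$ gives $2^ng(b+n\omega)=\sum_{j<n}c_j2^jg(b+j\omega)$ for some constants $c_j$. No Fourier coefficient of $g$ vanishes, so $x^n-\sum_jc_jx^j$ would have the infinitely many roots $2e^{2\pi ik\omega}$. This system has no smooth autoregressive model of any order.

The remedy is to read \eqref{eq:identity} as a \emph{linear system}. Given a delay vector $z=\Psi(x')$, seek a number $b$ and functions $c_j$ on $X$ with
\[
\Psi_n=b+\sum_jc_j\cdot(\Psi_j-z_j).
\]
By \eqref{eq:identity} a solution exists. Evaluating at $x'$ shows that every solution has $b=\Psi_n(x')$, the next output. To accuracy $\eps$ the $c_j$ can be taken to be polynomials, which leaves $\mathcal{O}(L(\eps)^d)$ unknowns. The coefficients of the system are affine in $z$, so Cramer's rule gives $b=p(z)/q(z)$ with $p$ and $q$ of degree $\mathcal{O}(L(\eps)^d)$. This is Lemma~\ref{lem:rational}.

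\subsection{Contribution Two: Learning Through Signs}

The relation $q(z)y\approx p(z)$ is linear in $(p,q)$. However, least squares on it weights each round by $q(z)^2$, which can vary over an enormous range, so its regret does not control prediction error. We use only the sign of $p(z)-a\,q(z)$, which tells whether the next output lies above or below a trial value $a$. The forecaster learns this sign with a kernel classifier and predicts by bisection in $a$. The guaranteed margin is only $\exp(-\mathrm{polylog}(1/\eps))$. First-order mistake bounds are polynomial in the inverse margin, whereas the second-order bound of Theorem~\ref{thm:cert} is polylogarithmic in it.

\section{Main Theorems and Proofs}

We state the algorithm with inputs $u_t\in U=[-1,1]^m$; the case $m=0$ is \eqref{eq:sys}. For a window $n$, the \emph{context} is
\[
z_t=(y_{t-n},\dots,y_{t-1},u_{t-n},\dots,u_t)\in[-1,1]^{N-1},
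\]
where $N=(n+1)(m+1)$ and entries with nonpositive index are zero. For $w\in[-1,1]^N$ define
\[
\phi(w)=\bigl(2^{-|\alpha|}w^\alpha\bigr)_{\alpha\in\mathbb{Z}_{\ge0}^N}\in\ell_2,\qquad
\ip{\phi(w)}{\phi(w')}=\prod_{j=1}^N\frac1{1-w_jw_j'/4}.
\]
For a polynomial $P=\sum_\alpha p_\alpha w^\alpha$ let $\norm{P}_*=\sum_\alpha2^{|\alpha|}|p_\alpha|$. This norm is submultiplicative, and $P(w)=\ip{\theta_P}{\phi(w)}$ for a vector with $\norm{\theta_P}\le\norm{P}_*$.

\begin{algorithm}[ht]
\caption{Second-Order Bisection}\label{alg:base}
\begin{algorithmic}[1]
\State \textbf{Input:} integers $i,n,\ell\ge1$ (resolution $2^{-i}$, window $n$, budget $M=4^\ell$)
\State \textbf{Initialize:} $\theta=0$, $A=I$, $\gamma=M^{-1/2}$
\For{$t=1,2,\dots$}
\State Form $z_t$ and set $a^-=-1$, $a^+=1$
\While{$a^+-a^->2^{-i}$}
\State Let $a=(a^-+a^+)/2$. If $\ip{\theta}{\phi(z_t,a)}\ge0$ set $a^-=a$; otherwise set $a^+=a$
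\EndWhile
\State Predict $a^-$ and observe $y_t$
\If{$|y_t-a^-|>2^{1-i}$}\Comment{a \emph{mistake}}
\State Let $v=\phi(z_t,a^+)$ if $y_t>a^-$, and $v=-\phi(z_t,a^-)$ otherwise
\State $g\gets v/\sqrt{\ip{v}{A^{-1}v}}$;\quad $\theta\gets\theta+\gamma A^{-1}g$;\quad then $A\gets A+\gamma gg^\top$
\State After every $M$-th mistake, reset $\theta=0$ and $A=I$\Comment{end of an \emph{epoch}}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Parameter-Free Forecaster}\label{alg:full}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\For{$i=1,\dots,t$}
\State Give the copy $(i,n,\ell)$ of Algorithm~\ref{alg:base} the score $n^2\ell^2\,(1+\text{its mistakes before round }t)$
\State Follow the pair $(n,\ell)$ of least score, and call its prediction $\hat y_t^{(i)}$
\State $J_i\gets[\hat y_t^{(i)}-2^{1-i},\,\hat y_t^{(i)}+2^{1-i}]$
\EndFor
\State Find the largest $0\le i\le t$ with $[-1,1]\cap J_1\cap\dots\cap J_i\neq\emptyset$
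\State Predict the midpoint $\hat y_t$ of this intersection and observe $y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Running time:} The pair $(1,1)$ has score at most $t$, so round $t$ needs only the copies with $i\le t$ and $n\ell\le\sqrt t$. Each can be replayed from round one. In each copy, $\theta$ and $A^{-1}-I$ are supported on the span of at most $t$ stored feature vectors, and $A^{-1}$ is updated by the Sherman--Morrison formula. All computations therefore reduce to kernel evaluations. Round $t$ takes $\mathrm{poly}(t,m)$ arithmetic operations, comparisons and square roots, with an absolute exponent.

\paragraph{From certificates to prediction:} A polynomial $P$ \emph{$\eps$-certifies round $t$} if, for all $a\in[-1,1]$,
\[
a\le y_t-\eps\ \Longrightarrow\ P(z_t,a)\ge1,\qquad\qquad a\ge y_t+\eps\ \Longrightarrow\ P(z_t,a)\le-1.
\]

\begin{theorem}[Second-order learning with a sign certificate]\label{thm:cert}
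Fix a window $n$ and a set $Z\subseteq[-1,1]^{N-1}$ covered by finitely many analytic images of $[-1,1]^r$. There is a constant $C$, depending only on $n$ and this cover, such that the following holds for every data sequence. Let $0<\eps\le1/2$ and $B\ge L(\eps)$, and let $P$ be a polynomial with $\norm{P}_*\le e^B$. Call round $t$ \emph{good} if $z_t\in Z$ and $P$ $\eps$-certifies it. If $b_T$ of the first $T$ rounds are not good, then Algorithm~\ref{alg:full} satisfies
\[
E_T(8\eps)\le C\,B^{2r+6}\,(1+b_T).
\]
\end{theorem}

\begin{proof}
Consider a copy $(i,n,\ell)$ of Algorithm~\ref{alg:base} with $2^{-i}\ge\eps$. Suppose it completes an epoch in which all $M$ mistakes occur in good rounds. Parts I and II show that $M\le C_0B^{2r+4}$ for a constant $C_0$.

\medskip\noindent\textbf{Part I: The potential.}
Number the mistakes $k=0,\dots,M-1$. Let $\theta_k,A_k$ be the values before update $k$, and let $v_k,g_k$ be the vectors it uses. Put $\theta^*=e^{-B}\theta_P$, so $\norm{\theta^*}\le1$. We claim that
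\begin{equation}\label{eq:cut}
\ip{\theta_k}{v_k}\le0,\qquad\ip{\theta^*}{v_k}\ge e^{-B}.
\end{equation}
If $y_t>a^-+2^{1-i}$, then $a^+<y_t-\eps<1$. So $a^+$ was a tested midpoint, which gives the first inequality, and the certificate gives the second. If $y_t<a^--2^{1-i}$, then $a^->y_t+\eps>-1$ and the same reasoning applies to $a^-$.

Let $e_k=\theta^*-\theta_k$, $\Phi_k=\ip{e_k}{A_ke_k}$ and $\mu_k=\ip{e_k}{g_k}$. Since $\ip{g_k}{A_k^{-1}g_k}=1$, \eqref{eq:cut} and Cauchy--Schwarz give $0\le\mu_k\le\sqrt{\Phi_k}$. Expanding the update,
\[
\Phi_{k+1}=\Phi_k-2\gamma\mu_k+\gamma^2+\gamma(\mu_k-\gamma)^2\le\Phi_k-\gamma\mu_k(2-\mu_k)+2\gamma^2 .
\]
By induction $\Phi_k\le1+2k\gamma^2\le3$ for all $k\le M$. Using \eqref{eq:cut} again, $e^{-B}\le\ip{e_k}{v_k}\le2\ip{v_k}{A_k^{-1}v_k}^{1/2}$. Thus
\begin{equation}\label{eq:scale}
g_k=\lambda_kv_k\quad\text{with}\quad0<\lambda_k\le2e^B.
\end{equation}
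Each update multiplies the determinant by $1+\gamma$. Just before the reset we therefore have
\begin{equation}\label{eq:det}
\log\det A_M=M\log(1+\gamma)\ge\sqrt M/2 .
\end{equation}
The determinant is well defined because $A_M-I$ has finite rank.

\medskip\noindent\textbf{Part II: The effective dimension.}
The set $Z\times[-1,1]$ is covered by finitely many analytic images of $(r+1)$-cubes. Subdivide the cubes until each image has diameter less than $1$, and discard the images that miss $[-1,1]^N$. The rest lie in $(-2,2)^N$. The map $\phi$ is holomorphic on the polydisc $\{|w_j|<2\}$, so Fact~\ref{fact:cheb} applies to its composition with each parametrization. Let $V$ be the span of the coefficients of the truncated series. For any $\eta>0$ this gives a subspace with $\dim V\le CL(\eta)^{r+1}$ and $\dist(v_k,V)\le\eta$ for all $k$.

Take $\eta=e^{-B}M^{-1/4}$. By \eqref{eq:scale}, the operator $A_M-I=\gamma\sum_kg_kg_k^\top$ has trace at most $4(4/3)^N\sqrt Me^{2B}$. Its compression to $V^\perp$ has trace at most $4\sqrt Me^{2B}\eta^2=4$. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Hence
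\[
\log\det A_M\le\dim V\cdot\log\bigl(1+C\sqrt Me^{2B}\bigr)+4\le C(B+\log M)^{r+2}.
\]
Together with \eqref{eq:det} and $B\ge1$, this forces $M\le C_0B^{2r+4}$.

\medskip\noindent\textbf{Part III: Aggregation.}
Let $\ell\ge1$ be least with $4^\ell>C_0B^{2r+4}$, and let $I=\lfloor\log_2(1/\eps)\rfloor$, so $1\le I\le2B$. Fix $i\le I$. Every completed epoch of the copy $(i,n,\ell)$ contains a round that is not good. So up to time $T$ its score is at most
\[
R=n^2\ell^24^\ell(1+b_T)\le CB^{2r+5}(1+b_T).
\]
A pair $(n',\ell')$ is followed only while its score is at most $R$. It therefore makes at most $R/(n'\ell')^2$ mistakes while being followed. Summing over pairs, $y_t\notin J_i$ in at most $(\pi^2/6)^2R\le3R$ rounds.

If $t\ge I$ and $y_t\in J_1\cap\dots\cap J_I$, then $\hat y_t\in J_I$ too, and $|\hat y_t-y_t|\le2^{2-I}\le8\eps$. Hence $E_T(8\eps)\le I+3IR$.
\end{proof}

We now construct the certificate. Recall $X$, $n$ and $\Psi$ from \eqref{eq:identity}. In the rest of this section, constants depend only on $(F,G,K)$ and may change from line to line.

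\begin{lemma}[Rational preconditioners]\label{lem:rational}
For every $0<\eps\le1$ there are polynomials $p,q$ on $\R^n$ with $q\ge1$ everywhere and $\norm{p}_*,\norm{q}_*\le\exp(CL(\eps)^{d+1})$, such that for all $x'\in X$ and $z\in\R^n$,
\[
\norm{z-\Psi(x')}_\infty\le\eps\quad\Longrightarrow\quad\Bigl|\frac{p(z)}{q(z)}-\Psi_n(x')\Bigr|\le C\eps .
\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Sobolev space of functions on $X$ with $d$ derivatives in $L^2$. Then $\sup_X|f|\le C\norm{f}_{\mathcal H}$, and multiplication by each $\Psi_j$ is bounded on $\mathcal H$. Let $\mathcal P\subset\mathcal H$ consist of the functions that, on each cube, are polynomials of degree at most $D$ in each variable. By Fact~\ref{fact:cheb} we can choose $D\le CL(\eps)$ so that $f_j(\cdot,x')$ is within $\eps$ of $\mathcal P$ in $\mathcal H$, for all $j$ and $x'$.

The Hilbert space $\R\oplus\mathcal P^n$ has dimension $s\le CL(\eps)^d$. For $z\in\R^n$ define a linear map from it to $\mathcal H$ by
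\[
T_z(b,c_0,\dots,c_{n-1})=b+\sum_jc_j\cdot(\Psi_j-z_j).
\]
Let $\xi(z)=(b(z),c(z))$ be the unique minimizer of $\norm{\Psi_n-T_z\xi}_{\mathcal H}^2+\eps^2\norm{\xi}^2$.

\emph{The value $b(z)$ is accurate.} Suppose $\norm{z-\Psi(x')}_\infty\le\eps$. Try $\xi=(\Psi_n(x'),c)$, where $c_j\in\mathcal P$ is within $\eps$ of $f_j(\cdot,x')$. Then $\norm{\xi}\le C$, and by \eqref{eq:identity},
\[
\Psi_n-T_z\xi=\sum_j\bigl(f_j(\cdot,x')-c_j\bigr)\bigl(\Psi_j-\Psi_j(x')\bigr)+\sum_jc_j\cdot\bigl(z_j-\Psi_j(x')\bigr).
\]
This has norm at most $C\eps$, so the minimum is at most $C\eps^2$. It follows that $\norm{\xi(z)}\le C$ and $\norm{\Psi_n-T_z\xi(z)}_{\mathcal H}\le C\eps$. Evaluating the latter function at $x'$ gives
\[
|\Psi_n(x')-b(z)|\le C\eps+\sum_j\sup_X|c_j(z)|\cdot|\Psi_j(x')-z_j|\le C\eps .
\]

\emph{The function $b$ is rational.} The normal equations are
\[
(I+\eps^{-2}T_z^*T_z)\,\xi(z)=\eps^{-2}T_z^*\Psi_n .
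\]
Write them in an orthonormal basis whose first vector is $(1,0)$. The operator $T_z$ is affine in $z$, with coefficients whose operator norms are bounded independently of $D$. So every entry of the matrix and of the right side is a polynomial in $z$ of degree at most $2$ and $*$-norm at most $C\eps^{-2}$. Let $q$ be the determinant of the matrix. Let $p$ be the determinant after its first column is replaced by the right side. Then $q\ge1$, since the matrix dominates $I$, and $b=p/q$ by Cramer's rule. Finally,
\[
\norm{p}_*,\norm{q}_*\le s!\,(C\eps^{-2})^s\le\exp(CL(\eps)^{d+1}).\qedhere
\]
\end{proof}

\begin{theorem}[Main result: every analytic system is predictable]\label{thm:main}
Let $F:\M\to\M$ and $G:\M\to\R$ be real analytic, with $\dim\M=d$, and let $K\subseteq\M$ be compact. There are constants $C,\beta$ such that the following holds. Let $h_t\in K$ and $y_t\in[-1,1]$ be any sequences, and define the noise
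\[
\nu_t=\norm{h_{t+1}-F(h_t)}+|y_t-G(h_t)| .
\]
\begin{enumerate}
\item[(a)] If $\nu_t=0$ for all $t$, then Algorithm~\ref{alg:full} satisfies
\[
E_\infty(\eps)\le C\,L(\eps)^{2(d+1)(d+3)}\quad\text{for all }\eps>0,\qquad\qquad\sum_{t=1}^\infty(\hat y_t-y_t)^2\le C.
\]
\item[(b)] In general, for every $T$,
\[
\sum_{t=1}^T(\hat y_t-y_t)^2\le C+C\min\Bigl\{T\max_{t\le T}\nu_t^2,\ \sum_{t=1}^T\nu_t^2L(\nu_t)^\beta\Bigr\},
\]
where terms with $\nu_t=0$ count as zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t>n$, put $s=t-n$, and choose $x'\in X$ with $\chi(x')=h_s$. For $0\le j\le n$,
\[
G(h_{s+j})-\Psi_j(x')=\sum_{i=0}^{j-1}\Bigl[G\circ F^{j-1-i}(h_{s+i+1})-G\circ F^{j-1-i}\bigl(F(h_{s+i})\bigr)\Bigr].
\]
The functions $G,\dots,G\circ F^{n-1}$ are Lipschitz on the compact set $K\cup F(K)$. Hence
\[
|y_{s+j}-\Psi_j(x')|\le C_1\max(\nu_s,\dots,\nu_t),\qquad0\le j\le n.
\]

Given $0<\delta\le1$, take $p,q$ from Lemma~\ref{lem:rational} at accuracy $\delta$ and set
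\[
P(z,a)=\frac{p(z)-a\,q(z)}{\delta}=\frac{q(z)}\delta\Bigl(\frac{p(z)}{q(z)}-a\Bigr).
\]
If $\nu_s,\dots,\nu_t\le\delta/C_1$, then $|p(z_t)/q(z_t)-y_t|\le C_2\delta$. Since $q\ge1$, the polynomial $P$ then $(C_2+1)\delta$-certifies round $t$. So at most $n+(n+1)\,\#\{t\le T:\nu_t>\delta/C_1\}$ of the first $T$ rounds are uncertified.

For $0<\eps\le2$, choose $\delta=\eps/(8C_2+8)$ and apply Theorem~\ref{thm:cert} at accuracy $\eps/8$, with $B=CL(\eps)^{d+1}$. In case (a) take $Z=\Psi(X)\cap[-1,1]^n$ and $r=d$. In case (b) take $Z=[-1,1]^n$ and $r=n$. With $\beta=(d+1)(2r+6)$ and a constant $C_3\ge1$, we get
\begin{equation}\label{eq:count}
E_T(\eps)\le C\,L(\eps)^{\beta}\bigl(1+\#\{t\le T:C_3\nu_t>\eps\}\bigr).
\end{equation}
Errors never exceed $2$, so this proves the first claim of (a).

The loss equals $\int_0^22\eps\,E_T(\eps)\,d\eps$. Since $L(\lambda x)\le L(x)+\log(1/\lambda)$ for $0<\lambda\le1$, we have $\int_0^x\eps L(\eps)^\beta d\eps\le Cx^2L(x)^\beta$. Integrating \eqref{eq:count} now gives the second claim of (a) and the second bound in (b). For the first bound in (b), use $E_T(\eps)\le T$ when $\eps<C_3\max_{t\le T}\nu_t$, and \eqref{eq:count} otherwise.
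\end{proof}

The constants are uniform over any analytic family indexed by a compact set of finitely many parameters, such as all $\tanh$ networks of a given size with bounded weights. To see this, append the parameters to the state as constant coordinates, which increases $d$ by their number.

With inputs there may be no identity like \eqref{eq:identity}, because special inputs can hide the state for arbitrarily long. We will show that such inputs lie in a set of lower dimension. Away from that set, the certificate comes from the following lemma, proved in Appendix~\ref{app:sep}.

\begin{lemma}[Polynomial separation]\label{lem:sep}
Let $\mathcal A\subset\R^N$ be a finite union of analytic images of cubes. There are $C,\beta$ such that for every $0<\delta\le1$, some polynomial $Q$ with $\norm{Q}_*\le\exp(CL(\delta)^\beta)$ satisfies, for all $w\in[-1,1]^N$,
\[
w\in\mathcal A\ \Longrightarrow\ Q(w)\ge1,\qquad\qquad\dist(w,\mathcal A)\ge\delta\ \Longrightarrow\ Q(w)\le-1 .
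\]
\end{lemma}

We also use standard properties of globally subanalytic sets, which we call \emph{tame} \cite{bm,vdd}. Graphs of analytic functions on cubes are tame, and so is every set defined from tame sets by a first-order formula over the reals.
\begin{enumerate}
\item[(T1)] Projection and closure do not increase the dimension of a tame set. If a projection of a tame set has dimension at most $a$ and all its fibers have dimension at most $b$, the set has dimension at most $a+b$. The zero set of a nonzero analytic function on a $k$-cube has dimension less than $k$.
\item[(T2)] (\L ojasiewicz; \cite[Theorem 6.4]{bm}.) Let $f,g\ge0$ be continuous tame functions on a compact set, with $g=0$ wherever $f=0$. Then $g\le Cf^c$ for some $C$ and $0<c\le1$.
\item[(T3)] If $S\subset\R^k$ is compact and tame with $\dim S<k$, then for $\eta\le1$ its $\eta$-neighborhood has volume at most $C\eta$. Indeed, $S$ is an analytic image of a compact manifold of the same dimension \cite[Theorem 0.1]{bm}.
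\end{enumerate}

\begin{theorem}[Analytic systems with smoothed inputs]\label{thm:inputs}
Let $m\ge1$, let $U'$ be an open neighborhood of $U=[-1,1]^m$, and let $F:\M\times U'\to\M$ and $G:\M\times U'\to\R$ be real analytic. Suppose that
\[
h_{t+1}=F(h_t,u_t),\qquad y_t=G(h_t,u_t),
\]
and that almost surely $h_t$ stays in a compact set $K$ and $|y_t|\le1$. Suppose that, given $u_1,\dots,u_{t-1}$, the input $u_t$ has density at most $1/\sigma$ with respect to the uniform distribution on $U$. Then Algorithm~\ref{alg:full} satisfies
\[
\mathbb{E}\sum_{t=1}^T(\hat y_t-y_t)^2\le C\log^\beta(2T/\sigma),
\]
where $C$ and $\beta$ depend only on $(F,G,K)$.
\end{theorem}

\begin{proof}
Enlarge $K$ so that $K=\chi(X)$.

\medskip\noindent\textbf{Part I: Hiding inputs are rare.}
For each finite input word, the difference between the final outputs from $\chi(x)$ and from $\chi(x')$ is an analytic function on $X\times X$. By Fact~\ref{fact:noeth}, finitely many of these functions generate the same ideal as all of them. So there is $k\ge1$ with the following property: if some input word produces different outputs from two states of $K$, then some word of length $k$ does.

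Let $n=(2d+1)k$. Let $Y\subseteq X\times X\times U^{n+1}$ be the tame set of $(x,x',u)$ such that, under $u$, the trajectories from $\chi(x)$ and $\chi(x')$ lie in $K$ at steps $0,\dots,n$, have equal outputs at steps $0,\dots,n-1$, and have different outputs at step $n$. Let $Y_i$ be its projection onto $(x,x')$ and the first $ik$ inputs. Then $\dim Y_0\le2d$.

Fix a point of $Y_i$ with $i\le2d$. The two states at step $ik$ lie in $K$ and are separated by some word, hence by a word of length $k$. So the fiber of $Y_{i+1}$ over this point lies in the zero set of a nonzero analytic function on $U^k$. By (T1),
\[
\dim Y\le2d+(2d+1)(km-1)+m=(n+1)m-1 .
\]
Let $S$ be the closure of the projection of $Y$ to $U^{n+1}$, with the origin added to make it nonempty. Then $\dim S<(n+1)m$. Any $n+1$ consecutive inputs have joint density at most $\sigma^{-(n+1)}$. Taking $\eta=\sigma^{n+1}/T$, (T3) gives
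\begin{equation}\label{eq:rare}
\Pr\bigl[\dist((u_{t-n},\dots,u_t),S)<\eta\bigr]\le C/T\qquad(t>n).
\end{equation}

\medskip\noindent\textbf{Part II: The certificate.}
Let $\Omega=X^{n+1}\times U^{n+1}$. For $\omega=(x_0,\dots,x_n,u)\in\Omega$ define the analytic functions
\[
z(\omega)=\bigl((G(\chi x_j,u_j))_{j<n},\,u\bigr),\quad
g(\omega)=G(\chi x_n,u_n),\quad
e(\omega)=\sum_{j<n}\norm{\chi x_{j+1}-F(\chi x_j,u_j)}^2 .
\]
If $e(\omega)=e(\omega')=0$ and $z(\omega)=z(\omega')$, then either $g(\omega)=g(\omega')$ or $u\in S$. By (T2),
\begin{equation}\label{eq:loj}
|g(\omega)-g(\omega')|\cdot\dist(u,S)\le C_1\bigl(\norm{z(\omega)-z(\omega')}+e(\omega)+e(\omega')\bigr)^c\quad\text{on }\Omega\times\Omega.
\end{equation}
Put $\eps=1/(2T)$ and $\delta=c'(\eps\eta)^{1/c}$, where the constant $c'$ is small enough that $\delta\le\eps/2$ and $C_1(2\delta)^c<\eps\eta/2$. Apply Lemma~\ref{lem:sep} with this $\delta$ to
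\[
\mathcal A=\{(z(\omega),\,g(\omega)-s,\,e(\omega)):\omega\in\Omega,\ s\in[0,2]\},
\]
and let $P(z,a)=Q(z,a,0)$.

Consider a round $t>n$ whose input window is at distance at least $\eta$ from $S$. The true trajectory gives $\omega$ with $z(\omega)=z_t$, $g(\omega)=y_t$ and $e(\omega)=0$. Let $a\in[-1,1]$. If $a\le y_t$, then $(z_t,a,0)\in\mathcal A$, so $P(z_t,a)\ge1$. If $a\ge y_t+\eps$, then $(z_t,a,0)$ is at distance at least $\delta$ from $\mathcal A$. Otherwise some $\omega'$ would have $\norm{z(\omega')-z_t}\le\delta$, $e(\omega')\le\delta$ and $g(\omega')\ge a-\delta\ge y_t+\eps/2$, contradicting \eqref{eq:loj}. So $P(z_t,a)\le-1$, and $P$ $\eps$-certifies the round.

Apply Theorem~\ref{thm:cert} with $Z$ the whole cube. By \eqref{eq:rare}, $\mathbb{E}\,b_T\le n+C$, and $B$ is polynomial in $\log(2T/\sigma)$. The loss is at most $4E_T(8\eps)+64\eps^2T$, which gives the claim.
\end{proof}

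\section{Conclusion}

\paragraph{Summary} Sequence preconditioning extends from linear systems to all analytic ones when the preconditioner is allowed to be rational, or more generally a polynomial sign condition. Noetherianity supplies a finite memory, Cramer's rule supplies a certificate of polylogarithmic degree, and a second-order method absorbs its coefficients. The resulting forecaster has bounded total loss without inputs and polylogarithmic loss with smoothed inputs.

\paragraph{Limitations} The window $n$ and the constant $C$ come from a chain condition, and we give no bound on them. Theorem~\ref{thm:lower}(iv) shows that analytic norms cannot bound $C$. With noise or inputs, the exponent $\beta$ also depends on the system. The noise bound matches the noise level up to a constant factor; it is not a regret bound against the optimal filter. Running time is counted in real arithmetic operations, and we have not evaluated the method experimentally.

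\paragraph{Future Directions} The best exponent for unrestricted forecasters lies between $d$ and $d+1$, and it is open whether $\mathcal{O}(d)$ can be reached in polynomial time. It would also be useful to find natural classes with explicit constants, and to treat dissipative partial differential equations, where Fact~\ref{fact:noeth} is not available.

\appendix

\section{Limits on prediction}\label{app:lower}

All systems in this appendix are noiseless, and ``loss'' means $\sum_{t\le T}(\hat y_t-y_t)^2$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix any forecaster, possibly randomized and with unlimited running time.
\begin{enumerate}
\item[(i)] For each $d\ge1$ there is an analytic system on $\T^d$ for which, almost surely, $E_\infty(\eps)\ge c\log^d(1/\eps)$ for all small $\eps$.
\item[(ii)] There is a system on $\T$, with $F$ analytic and $G\in C^\infty$, for which the loss is almost surely at least $T/3$ for all large $T$.
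\item[(iii)] For each $m\ge2$ there are an analytic system on $\T$ with $m$ inputs and a fixed input sequence for which the loss is almost surely at least $cT^{1-1/m}$ for all large $T$.
\item[(iv)] For each $d\ge7$ there is a family of $d$-dimensional systems without inputs, sharing $\M$ and $K$, whose maps are holomorphic and uniformly bounded on one complex neighborhood of $K$, such that for each $T$ some member has expected loss at least $T^{1-1/(d-5)-o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{A random analytic function.} Choose a badly approximable $\omega\in[0,1)^d$ \cite[Chapter V]{cassels} and put $x_k=k\omega\in\T^d$. Then $x_0,\dots,x_k$ are $\Delta$-separated in the sup metric, with $\Delta=ck^{-1/d}$. For an integer $R$, the trigonometric polynomial
\[
\kappa_R(x)=\prod_{i=1}^d\Bigl(\frac{\sin\pi Rx^{(i)}}{R\sin\pi x^{(i)}}\Bigr)^2
\]
satisfies $\kappa_R(0)=1$ and $0\le\kappa_R(x)\le\min\{1,(2R\dist(x,0))^{-2}\}$. At most $Cj^d$ of the points lie within $(j+1)\Delta$ of a given one. So the matrix $(\kappa_R(x_s-x_{s'})^{2d})_{s,s'\le k}$ has off-diagonal row sums at most $\sum_{j\ge1}Cj^d(2Rj\Delta)^{-4d}$. This is at most $1/2$ for $R=\lceil C'k^{1/d}\rceil$. Inverting the matrix gives a trigonometric polynomial $\psi_k$ of degree $\mathcal{O}(k^{1/d})$ with
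\[
|\psi_k|\le2,\qquad\psi_k(x_k)=1,\qquad\psi_k(x_s)=0\quad(0\le s<k).
\]
On the strip $\{|\mathrm{Im}\,x^{(i)}|\le1\}$ it is bounded by $\exp(\mathcal{O}(k^{1/d}))$. Choose $\ell_k=\lceil C''k^{1/d}\rceil\ge2$ with $C''$ so large that $\sum_{k\ge1}3\cdot2^{-\ell_k}\sup|\psi_k|\le1$, the supremum being over the strip. For independent uniform $\xi_k\in\{0,1,2,3\}$ let
\[
g=\sum_{k\ge1}\xi_k2^{-\ell_k}\psi_k .
\]
Then $g$ is analytic, $|g|\le1$ and $g(0)=0$. Moreover, $g(x_k)$ is $\xi_k2^{-\ell_k}$ plus a function of $\xi_1,\dots,\xi_{k-1}$.

In (i)--(iii) we bound the conditional probability of an error from below. The martingale law of large numbers turns this into an almost sure frequency, and Fubini's theorem then fixes a single system.

\medskip\noindent\textbf{(i)} Take $F(h)=h+\omega$, $G=g$ and $h_1=\omega$. Given the past, the error in round $t$ is at least $2^{-\ell_t-1}$ with probability at least $3/4$. So for large $T$, at least $T/2$ rounds have error at least $2^{-\ell_T-1}$. Since $\ell_T=\mathcal{O}(T^{1/d})$, the claim follows.

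\medskip\noindent\textbf{(ii)} Take $F(h)=5h$ and a smooth $G$ equal to $-1$ on $[\frac15,\frac25]$ and to $1$ on $[\frac35,\frac45]$. If the base-$5$ digits of $h_1$ are independent and uniform in $\{1,3\}$, the outputs are independent random signs. Each error is at least $1$ with conditional probability at least $1/2$.

\medskip\noindent\textbf{(iii)} Construct $g$ in dimension $m-1$, write $u_t=(v_t,s_t)$ with $s_t$ scalar, and let
\begin{equation}\label{eq:gate}
h_{t+1}=2h_t+g(v_t)\bmod1,\qquad y_t=s_t\cos2\pi h_t,\qquad h_1=0 .
\end{equation}
Block $k$ of the input has $\ell_k$ rounds: first $(x_k,0)$, then $(0,0)$ repeated $\ell_k-2$ times, then $(0,1)$. Its last output is $\cos2\pi(\alpha+\xi_k/4)$, where $\alpha$ and all earlier outputs depend only on $\xi_1,\dots,\xi_{k-1}$. The four possible values are $\pm\cos2\pi\alpha$ and $\pm\sin2\pi\alpha$. So the squared error is at least $1/2$ with conditional probability at least $1/4$. The first $k$ blocks take $\mathcal{O}(k^{m/(m-1)})$ rounds, which gives the claim.

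\medskip\noindent\textbf{(iv)} We generate a gate like the $s_t$ of \eqref{eq:gate} inside the system. Number the rounds from $0$. For a large integer $R$ put
\[
D=R^2,\qquad\lambda=20R,\qquad\rho=2^{-\lambda},\qquad J=D-3\lambda-3,\qquad\Pi=D2^J .
\]
Run the clock $c_t=t\,(1/R,1/R^2)$ on $\T^2$. The two-dimensional kernel $\kappa_R(c_t)$ equals $1$ if $D$ divides $t$ and $0$ otherwise. Hence the pulse $p_t^{j}=\rho\,\kappa_R(c_t-c_j)$ equals $\rho$ if $t\equiv j\pmod D$ and $0$ otherwise. As a function of the clock it is bounded on the unit strip by $\rho e^{4\pi R}\le1$. Add registers $a,r\in\R$ and $b\in\T$, all initially zero:
\begin{align*}
s_t&=p_t^{D-1}r_t, & a_{t+1}&=a_t+2^{-J}\rho\,p_t^{0}-s_t,\\
b_{t+1}&=2b_t+p_t^{1}a_t\bmod1, & r_{t+1}&=\cos^2(\pi b_t)\,r_t+p_t^{3\lambda+1}.
\end{align*}
Consider the $k$-th clock period, $1\le k\le2^J$, and measure time from its start. At time $1$ we have $a=k2^{-J}\rho^2$. So at time $3\lambda+2+j$ we have $b=k2^{j-J}$, and $b$ is back to $0$ at time $D-1$. From time $3\lambda+2$ to time $D-1$, the register $r$ is multiplied by
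\[
\prod_{j=0}^{J-1}\cos^2(\pi k2^{j-J})=\begin{cases}0,&k<2^J,\\1,&k=2^J.\end{cases}
\]
At time $D-1$ we therefore have $r=0$ if $k<2^J$, whatever its earlier value, and $r=\rho$ if $k=2^J$. In the latter case $s=\rho^2$, which resets $a$ to $0$, and the count starts again. Thus $s_t=\rho^2$ when $t\equiv-1\pmod\Pi$, and $s_t=0$ otherwise.

Now construct $\omega$, $x_k$, $\psi_k$ and $\ell_k$ in dimension $d-6$. Let $v_t=(t+1)\omega/\Pi$ rotate on $\T^{d-6}$, so that $v_{k\Pi-1}=x_k$. Put $\ell=\Pi+1-2\lambda$ and $k_0=\lfloor c\,\Pi^{d-6}\rfloor$, with $c$ small enough that $\ell_{k_0}\le\ell$. Then $\tilde g=2^{-\ell}\sum_{k=1}^{k_0}\xi_k\psi_k$ is bounded by $1$ on the unit strip. Complete the system by
\[
h_{t+1}=2h_t+s_t\,\tilde g(v_t)\bmod1,\qquad y_t=s_t\cos2\pi h_t,\qquad h_0=0 .
\]
The state $(c,b,v,h,a,r)$ stays in $K=\T^{d-2}\times[0,1]^2$. The equations depend on $R$ and $\xi$ only through constants in $[0,1]$ and functions bounded by $1$ on the unit strip, which gives the required uniformity.

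For $k\le k_0$, the output at time $(k+1)\Pi-1$ is $\rho^2\cos2\pi(\alpha+\xi_k/4)$, where $\alpha$ and all earlier outputs depend only on $\xi_1,\dots,\xi_{k-1}$. Its conditional variance is $\rho^4/2$. So for some $\xi$, the expected loss in the first $(k_0+1)\Pi$ rounds is at least $k_0\rho^4/2$. Given $T$, take the largest $R$ with $(k_0+1)\Pi\le T$. Since $\log_2\Pi\sim R^2$, we have $\rho=\Pi^{-o(1)}$ and $T=\Pi^{d-5+o(1)}$. The loss is at least $\Pi^{d-6-o(1)}$, as claimed.
\end{proof}

\begin{proposition}[Unrestricted running time]\label{prop:ineff}
There is a forecaster with $E_\infty(\eps)\le CL(\eps)^{d+1}$ for all $\eps>0$ in the setting of Theorem~\ref{thm:main}(a).
\end{proposition}

\begin{proof}
A \emph{model} consists of a window $n$, a finite union $X$ of cubes, functions $\tilde\Psi_0,\dots,\tilde\Psi_n$ that are polynomials with rational coefficients on each cube, and rational guesses for $y_1,\dots,y_n$. For $t>n$ it predicts $\tilde\Psi_n(x)$, where $x$ minimizes $\norm{\tilde\Psi(x)-z_t}_\infty$. By \eqref{eq:identity}, $|\Psi_n(x)-\Psi_n(x')|\le C\norm{\Psi(x)-\Psi(x')}_\infty$. So a model that is uniformly within $\eps/C'$ of the truth never errs by more than $\eps$. By Fact~\ref{fact:cheb}, some such model has a description of $\mathcal{O}(L(\eps)^{d+1})$ bits in a fixed prefix code.

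Run the halving algorithm \cite{littlestone}: weight each model by $2^{-\text{length}}$, predict a weighted median, and discard the models that err by more than $\eps$. Each error above $\eps$ discards at least half of the remaining weight, so there are $\mathcal{O}(L(\eps)^{d+1})$ such errors. Run this at the accuracies $\eps_i=2^{-2^i}$, and intersect the intervals of radius $\eps_i$ as in Algorithm~\ref{alg:full}. Then $E_\infty(2\eps_i)\le i+C\sum_{j\le i}2^{j(d+1)}\le C'2^{i(d+1)}$. Choose the least $i$ with $2\eps_i\le\eps$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

\begin{proof}
We may assume that $\delta$ is a power of $2$. Call a quantity \emph{small} if it is at most $CL(\delta)^\beta$, with $C,\beta$ depending only on $\mathcal A$.

\medskip\noindent\textbf{Part I: Reduction to finitely many signs.}
By Fact~\ref{fact:cheb}, the maps parametrizing $\mathcal A$ can be approximated within $\delta/8$ by polynomial maps with dyadic coefficients, of small degree and bit size. Let $\mathcal A'$ be the closed $\delta/2$-neighborhood of the union of their images. For $\norm v\le\delta/4$,
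\begin{equation}\label{eq:shift}
w\in\mathcal A\ \Longrightarrow\ w+v\in\mathcal A',\qquad\qquad\dist(w,\mathcal A)\ge\delta\ \Longrightarrow\ w+v\notin\mathcal A'.
\end{equation}
The set $\mathcal A'$ is defined by an existential formula whose number of variables does not depend on $\delta$. When the number of variables is fixed, quantifier elimination increases the number, degrees and bit sizes of the polynomials at most polynomially \cite[Theorem 14.16]{bpr}. So there are nonzero integer polynomials $f_1,\dots,f_s$, small in number, degree and bit size, and a function $\Xi:\{\pm1\}^s\to\{\pm1\}$ with the following property. Wherever no $f_i$ vanishes,
\[
w\in\mathcal A'\iff\Xi(\operatorname{sign}f_1(w),\dots,\operatorname{sign}f_s(w))=1 .
\]
Extend $\Xi$ multilinearly to $[-1,1]^s$. The extension is bounded by $1$, is $1$-Lipschitz in each coordinate, and has coefficients of modulus at most $1$.

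\medskip\noindent\textbf{Part II: Shifting away from the zeros.}
Let $W=\prod_if_i^2$, and let $\Delta\ge1$ be a small integer bounding its degree. Put $\tau=\delta/(4N\Delta)$ and $\mathcal V=\tau\{0,\dots,\Delta\}^N$. Then $|\mathcal V|$ is small, and $\norm v\le\delta/4$ for $v\in\mathcal V$. Let $c_\alpha w^\alpha$ be a nonzero term of $W$ of largest total degree. The finite difference of $W$ of order $\alpha$ and step $\tau$ is the constant $c_\alpha\alpha!\,\tau^{|\alpha|}$, and $|c_\alpha|\ge1$. It is also a combination of the values $W(w+v)$, $v\in\mathcal V$, with coefficients of total modulus $2^{|\alpha|}$. Hence for every $w$,
\begin{equation}\label{eq:big}
\max_{v\in\mathcal V}W(w+v)\ge\kappa:=(\tau/2)^\Delta .
\end{equation}
Let $R$ be the maximum of $1$ and of all $|f_i|$ on $[-2,2]^N$. Define $\mu\in(0,1)$ by $|\mathcal V|\,\mu^2R^{2s}=\kappa/4$. The numbers $\log R$, $\log(1/\kappa)$ and $\log(1/\mu)$ are small.

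\medskip\noindent\textbf{Part III: Rational approximation of the signs.}
Following Newman \cite{newman}, let
\[
\Lambda(x)=\prod_{j\in\mathbb{Z}:\ \mu/2\le2^j\le R}(1+2^{-j}x)^{2s},\qquad\qquad\rho(x)=\frac{\Lambda(x)-\Lambda(-x)}{\Lambda(x)+\Lambda(-x)} .
\]
On $\R$ the denominator is at least $1$ and $|\rho|\le1$. If $\mu\le x\le R$, some $j$ in the product has $1\le2^{-j}x\le2$. That factor contributes at most $9^{-s}$ to $\Lambda(-x)/\Lambda(x)$, and every other factor contributes at most $1$. Since $\rho$ is odd,
\[
|\rho(x)-\operatorname{sign}x|\le2\cdot9^{-s}\le\frac1{2s}\qquad\text{for }\mu\le|x|\le R .
\]
Define
\[
H(w)=\sum_{v\in\mathcal V}W(w+v)\;\Xi\bigl(\rho(f_1(w+v)),\dots,\rho(f_s(w+v))\bigr).
\]
Let $w\in\mathcal A\cap[-1,1]^N$. Call $v$ \emph{clear} if $|f_i(w+v)|\ge\mu$ for all $i$. For a clear $v$, the factor $\Xi$ is at least $1/2$, by \eqref{eq:shift}. The other shifts have total weight $\sum W(w+v)\le|\mathcal V|\mu^2R^{2s}=\kappa/4$. In particular, the maximizer in \eqref{eq:big} is clear. So $H(w)\ge\kappa/2-\kappa/4=\kappa/4$. In the same way, $H(w)\le-\kappa/4$ for $w\in[-1,1]^N$ with $\dist(w,\mathcal A)\ge\delta$.

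Finally, clear the denominators:
\[
Q(w)=\frac4\kappa\,H(w)\prod_{v\in\mathcal V}\prod_{i=1}^s\Bigl(\Lambda(f_i(w+v))+\Lambda(-f_i(w+v))\Bigr).
\]
This is a polynomial because $\Xi$ is multilinear. It satisfies the required inequalities because the double product is at least $1$. It is $4/\kappa$ times a sum of at most $|\mathcal V|2^s$ terms, each a product of a small number of polynomials with small $\log\norm{\cdot}_*$. By submultiplicativity, $\log\norm{Q}_*$ is small.
\end{proof}

\end{document}
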